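# A stability approach to the relative efficiency of the loss function test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] showed that, in time series regression, a loss function test has higher Pitman efficiency than the generalized likelihood ratio (GLR) test. We give a short proof that treats both tests at once. A single second moment bound, for functions that react little to the deletion of an observation, reduces the two statistics to quadratic forms and also yields their asymptotic normality. No limit theorem for $U$-statistics is invoked. The proof covers the original moment, mixing and bandwidth conditions, in every dimension. Two conditions that are implicit in the original argument are stated explicitly, and we show that the theorem is false if either is omitted.

## 1. Introduction

Likelihood ratios are the standard means of comparing parametric models. The generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001) carries them over to nonparametric alternatives by inserting a smoother into the likelihood. Another approach measures the distance between the parametric and nonparametric fits [e.g., Härdle and Mammen (1993)]. Zhang and Dette (2004) compared the power of such tests for independent data. Hong and Lee (2013) measured the distance by a general loss function and allowed dependent, heteroskedastic data whose errors need not be martingale differences. Their main result, Theorem 4, gives the Pitman efficiency of the loss function test relative to the GLR test and states that it exceeds one. Chatla (2022) obtained an analogue for additive models with independent errors.

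The only proof we know for time series is the original one. It treats the two tests separately, through eight lemmas and four propositions, most of which are proved in a supplement. It also relies on a uniform convergence rate for kernel estimators, on Tenreiro's (1997) central limit theorem for degenerate $U$-statistics, and on a kernel inequality of Zhang and Dette (2004).

In this paper, we prove the theorem from three short lemmas and two propositions, all shared by the two tests. Beyond textbook analysis and probability, we quote only Rosenthal's inequality for independent sums. The restriction to fewer than four regressors is not needed.

The tools are adapted from earlier work. The covariance identity behind our main lemma comes from the theory of stable learning algorithms [Feldman and Vondrák (2018), Bousquet, Klochkov and Zhivotovskiy (2020)]. Stability under deletion of a block has been used for dependent data by Mohri and Rostamizadeh (2010) and Shi and Shah (2026). For normality we use Stein's method in its characteristic function form [Tikhomirov (1980), Bolthausen (1982)]. The work closest to that step is Liu (2026), who applies Stein's method to degenerate $U$-statistics of absolutely regular data, extending Hall (1984). Such a limit theorem applies only after the test statistics have been reduced to $U$-statistics. Our contribution is to obtain both the reduction and the limit from the same lemma.

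The printed results of Hong and Lee (2013) need some amendments. Their efficiency theorem is false without conditions on the support and on the parametric estimator, which their argument uses tacitly. We state these as Assumptions A.6 and A.7. We also correct the centering and noncentrality constants of their preliminary theorems. The efficiency formula is unchanged.

Section 2 defines the tests, and Section 3 describes the method. Section 4 gives the null distributions, and Section 5 the local power and relative efficiency. Section 6 justifies the amendments by counterexamples, and Section 7 concludes. The Appendix contains the proofs.

## 2. Generalized likelihood ratio and loss function tests

Consider the regression
$$Y_t=g_0(X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0,\qquad X_t\in\mathbb R^p,\qquad t=1,\dots,n.$$
The null hypothesis $\mathbb H_0$ states that $g_0=g(\cdot,\theta_0)$ for some $\theta_0$ in a finite-dimensional set $\Theta$. Given an estimator $\hat\theta$, let $\hat\varepsilon_t=Y_t-g(X_t,\hat\theta)$.

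For a kernel $K$ and a bandwidth $h$, put $\mathbf K(u)=\prod_{i=1}^pK(u_i)$ and $\mathbf K_h(x)=h^{-p}\mathbf K(x/h)$. The Nadaraya–Watson smoother is the matrix
$$S_{ts}=\frac{\mathbf K_h(X_t-X_s)}{n\hat f(X_t)},\qquad \hat f(x)=\frac1n\sum_{s=1}^n\mathbf K_h(x-X_s).$$
For $e,e^*\in\mathbb R^n$, write $\langle e,e^*\rangle=n^{-1}\sum_te_te_t^*$ and $|e|_r^r=n^{-1}\sum_t|e_t|^r$. With $\hat\sigma_n^2=|\hat\varepsilon-S\hat\varepsilon|_2^2$ and a loss function $d$, the loss function and GLR statistics are
$$q_n=\frac1{\hat\sigma_n^2}\sum_{t=1}^nd[(S\hat\varepsilon)_t],\qquad \lambda_n=\frac n2\ln\frac{|\hat\varepsilon|_2^2}{\hat\sigma_n^2}.$$
Both tests reject for large values.

## 3. A stability approach

After scaling, $q_n$ and $\lambda_n$ are close to the values at $e=\hat\varepsilon$ of
$$T_1(e)=|Se|_2^2,\qquad T_2(e)=2\langle e,Se\rangle-|Se|_2^2.\tag{3.1}$$
The difficulty is that $S$ depends on the whole design, and the errors need not be centered given the whole design.

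Let $\gamma=(nh^p)^{-1/2}$. A centered kernel average has size $\gamma$, and deleting one observation changes it by about $\gamma^2$. Its relative sensitivity is thus $\gamma$, and this property passes to products. Lemma A.2 shows that the sample mean of such a function can be replaced by its population mean with relative error $\gamma$, up to logarithms, even though the function was built from the same sample.

The resulting errors in (3.1) have order $\gamma^3$. The forms themselves fluctuate on the scale $n^{-1}h^{-p/2}$, which dominates $\gamma^3$ precisely when $nh^{2p}\to\infty$. For $h\propto n^{-\omega}$, this is the bandwidth range of Hong and Lee (2013).

## 4. Asymptotic null distribution

Throughout, $p\ge1$ is arbitrary and $h=cn^{-\omega}$, with $c>0$ and $0<\omega<1/(2p)$. The first five assumptions are those of Hong and Lee (2013). The law of the data may change with $n$, but $f$, $\sigma^2(\cdot)$ and the positive constants $C,\eta,\rho$ do not.

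**Assumption A.1.** The process $\{(Y_t,X_t)\}$ is stationary and absolutely regular, with $\beta(j)\le C\rho^j$, $\rho<1$, and $E|Y_t|^{8+\eta}\le C$. On its compact support $\mathbb G$, the density $f$ of $X_t$ is twice continuously differentiable and lies between $C^{-1}$ and $C$. For $s\ne t$, the density of $(X_s,X_t)$ is at most $C$. The function $\sigma^2(x)=E(\varepsilon_t^2\mid X_t=x)$ is continuous on $\mathbb G$, and $\sigma^2=E\varepsilon_t^2>0$.

**Assumption A.2.** The function $g(x,\theta)$ is measurable in $x$ and, for almost every $x$, has continuous first and second derivatives $\dot g,\ddot g$ in $\theta$. For a neighborhood $\Theta_0$ of $\theta_0$, both $E\sup_{\Theta_0}\|\dot g(X_t,\theta)\|^{4+\eta}$ and $E\sup_{\Theta_0}\|\ddot g(X_t,\theta)\|^4$ are finite.

**Assumption A.3.** We have $\hat\theta-\theta_n^*=O_p(n^{-1/2})$ for nonrandom interior points $\theta_n^*$ of $\Theta$, which equal $\theta_0$ under $\mathbb H_0$.

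**Assumption A.4.** $K$ is a symmetric Lipschitz probability density with values in $[0,1]$.

**Assumption A.5.** The loss $d$ is positive off zero and nondecreasing in each direction away from zero. Also, $d(0)=d'(0)=0$, $D=d''(0)/2\in(0,\infty)$, and $|d''(z)-d''(0)|\le C|z|$ near zero.

Extend $f$ and $\sigma^2(\cdot)$ by zero outside $\mathbb G$, and let $f_h=\mathbf K_h*f=E\hat f$. The original proof uses uniform consistency of $\hat f$ on $\mathbb G$. We need only the following weaker property.

**Assumption A.6.** $\liminf_n\inf_{x\in\mathbb G}f_h(x)>0$.

This holds for every admissible kernel if $\mathbb G$ is a box. If $K(0)>0$, it holds for every finite union of convex bodies.

Define $\kappa_h=\mathbf 1_{\mathbb G}/f_h$, $k(x,y)=\kappa_h(x)\mathbf K_h(x-y)$ and
$$W_1(x,y)=\int k(z,x)k(z,y)f(z)\,dz,\qquad W_2(x,y)=k(x,y)+k(y,x)-W_1(x,y).$$
Let $L_1=\mathbf K*\mathbf K$, $L_2=2\mathbf K-L_1$ and $\nu(x)=\sigma^2(x)f(x)$, and put
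$$c_{in}=\int W_i(x,x)\nu(x)\,dx,\qquad V_i=2\int L_i^2(u)\,du\int\sigma^4(x)\,dx.$$
The standardized statistics are
$$\tilde q_n=\frac{\sigma^2q_n/D-c_{1n}}{\sqrt{h^{-p}V_1}},\qquad \tilde\lambda_n=\frac{2\sigma^2\lambda_n-c_{2n}}{\sqrt{h^{-p}V_2}}.$$

**Theorem 1 (Null distributions).** *Let Assumptions A.1–A.6 hold.*

*(i) Under $\mathbb H_0$, each of $\tilde q_n$ and $\tilde\lambda_n$ converges in distribution to $\mathcal N(0,1)$.*

*(ii) We have $c_{in}=h^{-p}L_i(0)\int\sigma^2(x)\,dx+o(h^{-p})$. The remainder is $O(1)$ if $p=1$, $\mathbb G$ is an interval and $\int|u|K(u)\,du<\infty$.*

Hong and Lee (2013) center at the leading term in (ii). This is valid in the univariate case just described, but can fail for $p\ge2$; see Example 3.

## 5. Relative efficiency

Let $a_n=n^{-1/2}h^{-p/4}$ and let $\delta$ be continuous. Consider the local alternatives
$$\mathbb H_n(\tau):\quad g_0=g(\cdot,\theta_0)+\tau_na_n\delta,\qquad \tau_n\to\tau\in[0,\infty).$$
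Assumption A.3 leaves $\theta_n^*$ unrestricted here, so we must say how much of the departure is absorbed by the parametric fit.

**Assumption A.7.** For a vector $b$ not depending on $\tau$, $(\theta_n^*-\theta_0)/a_n\to\tau b$ under $\mathbb H_n(\tau)$. Moreover, $\delta_*=\delta-b'\dot g(\cdot,\theta_0)$ satisfies $\Delta=E\delta_*^2(X_t)>0$.

The setting of Hong and Lee (2013) corresponds to $b=0$. For least squares in a linear model, this is the effect of their normalization $E[\delta(X_t)X_t]=0$.

**Theorem 2 (Local power).** *Let Assumptions A.1–A.7 hold. Under $\mathbb H_n(\tau)$,*
$$\tilde q_n\xrightarrow{d}\mathcal N\big(\tau^2\Delta/\sqrt{V_1},\,1\big),\qquad \tilde\lambda_n\xrightarrow{d}\mathcal N\big(\tau^2\Delta/\sqrt{V_2},\,1\big).$$

The noncentralities printed in Theorem 3 of Hong and Lee (2013) contain an extra factor $\sigma^2$, which cancels from their ratio.

As in that paper, let the $q_n$ and $\lambda_n$ tests have the same asymptotic level and use samples of sizes $n_1$ and $n_2$, respectively. For $\tau_1,\tau_2>0$, the alternatives $\mathbb H_{n_1}(\tau_1)$ and $\mathbb H_{n_2}(\tau_2)$ are regarded as the same if $\tau_1a_{n_1}\sim\tau_2a_{n_2}$. Pitman's asymptotic relative efficiency is the limit of $n_2/n_1$ when the tests have equal limiting power against the same alternative. We can now state the main theorem.

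**Theorem 3 (Relative efficiency).** *Let Assumptions A.1–A.7 hold. For every $p\ge1$ and $0<\omega<1/(2p)$,*
$$\operatorname{ARE}(q_n:\lambda_n)=\left\{\frac{\int(2\mathbf K-\mathbf K*\mathbf K)^2}{\int(\mathbf K*\mathbf K)^2}\right\}^{1/(2-p\omega)}>1.$$

The proof uses no smoothness of $f$, and of $K$ only that it is a bounded symmetric density. It therefore also covers the uniform kernel.

## 6. Counterexamples

Examples 1 and 2 satisfy Assumptions A.1–A.5 and show that neither A.6 nor A.7 can be omitted from Theorem 3. Example 3 concerns the centering. In all three, the observations are i.i.d. and $K(u)=(1-|u|)_+$.

**Example 1 (Irregular support).** Take $p=1$, $h=n^{-2/5}$, $g\equiv0$ and $d(z)=z^2+z^{24}$. Let $X_t$ be uniform on $\{0\}\cup\bigcup_{j\ge2}J_j$, where $J_j=[j^{-1},j^{-1}+j^{-6}]$. Let $A_n$ be the union of the $J_j$ with $n^{2/11}<j\le2n^{2/11}$, so that $m=n\Pr(X_t\in A_n)\asymp n^{1/11}$. If $X_t\notin A_n$, let $\varepsilon_t$ be a random sign. If $X_t\in A_n$, let $\varepsilon_t$ be $\mathcal N(0,m)$ with probability $1/m$, and zero otherwise. Then $\sigma^2(x)=1$ on $\mathbb G$, and $E\varepsilon_t^{10}$ is bounded.

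The number of Gaussian errors is binomial$(n,1/n)$. The intervals in $A_n$ each have probability $o(1/n)$ and are separated by gaps of order $n^{-4/11}\gg h$. So, with probability tending to one, no design point with a Gaussian error has another design point within distance $h$. At these points $(S\hat\varepsilon)_t=\hat\varepsilon_t$, and at all others $|(S\hat\varepsilon)_t|\le2$. Also, $\max_sS_{1s}\to0$ in probability, so $(S\hat\varepsilon)_1\to0$ and, by bounded convergence, $\hat\sigma_n^2\to1$ in probability.

Since $n=o(m^{12})$, we obtain $q_n/m^{12}\xrightarrow{d}\sum_{i=1}^{\Pi}\xi_i^{24}$, where $\Pi$ is Poisson(1), the $\xi_i$ are standard normal, and all are independent. This holds under $\mathbb H_0$ and under every $\mathbb H_n(\tau)$. The limit has no atom on $(0,\infty)$. Hence the $q_n$ test of level $\alpha<1-e^{-1}$ has limiting power $\alpha$ for every $\tau$.

**Example 2 (Absorbed departure).** Let $X_t$ be uniform on $[-1,1]$, $g(x,\theta)=\theta$, $\hat\theta=\bar Y$ and $\delta\equiv1$. Then $E[\delta(X_t)X_t]=0$, but the residuals do not depend on $\tau$. Both tests have power equal to their level, so no efficiency ratio is determined.

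**Example 3 (Boundary effect).** Let $f=\sigma^2(\cdot)=1$ on $\mathbb G=[0,1]^p$. For $h<1/2$, direct integration gives
$$c_{1n}=\Big(\frac2{3h}\Big)^p(1+c_0h)^p,\qquad c_0=2\int_0^1\Big[\frac{1-s^3/2}{(1-s^2/2)^2}-1\Big]ds>0.$$
The remainder in Theorem 1(ii) has exact order $h^{1-p}$, which is not $o(h^{-p/2})$ when $p\ge2$.

## 7. Conclusion

The loss function and GLR statistics are asymptotically quadratic forms with the same drift and different variances. A single stability bound establishes this for dependent data and gives their normal limits. The efficiency gain then follows because the difference of the variances is the integral of a square.

## Mathematical appendix

Put $N=h^{-p}$, $\gamma=(N/n)^{1/2}$, $\ell=\lceil\ln^2n\rceil$ and $Z_t=(\varepsilon_t,X_t)$. The constant $C$ may change from line to line, and $n$ is large. We write $\|\cdot\|_r$ for the $L^r$ norm, with $\|\phi\|_r=\|\phi(X_t)\|_r$ for a function of $x$. Inside $\langle\cdot,\cdot\rangle$, $|\cdot|_r$ and $T_i$, a function stands for its vector of sample values.

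The relation $A\lesssim A'$ means $A\le C\ell^CA'$. Similarly, $\tilde O_p(A)$ means $O_p(\ell^CA)$, and $\tilde O_r(A)$ denotes a variable with $L^r$ norm $\lesssim A$. We have
$$n^{-1/2}\le a_n\le\gamma,\qquad na_n^2=\sqrt N,\qquad \gamma^3/a_n^2=(n\gamma^4)^{1/2}=N/\sqrt n.\tag{A.1}$$
Both $N/\sqrt n$ and $1/N$ decay as powers of $n$. Hence $\tilde O_p(\gamma^3)$ and $\tilde O_p(a_nn^{-1/2})$ are $o_p(a_n^2)$.

Call a function $W$ on $\mathbb G^2$ *local* if, for all $x,y$,
$$|W(x,y)|\le CN,\qquad \int_{\mathbb G}|W(x,z)|\,dz+\int_{\mathbb G}|W(z,y)|\,dz\le C.$$
By Jensen's inequality, the corresponding integral operator and its adjoint are bounded on each $L^r$, uniformly in $n$. By Assumption A.6, $k$, $W_1$ and $W_2$ are local. Define
$$B(W)=\frac1n\sum_{s,t}\varepsilon_s\varepsilon_tW(X_s,X_t),\qquad c(W)=\int W(x,x)\nu(x)\,dx.$$

We first deduce Theorems 1 and 2 from two propositions, both stated under Assumptions A.1, A.4 and A.6.

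**Proposition A.1.** *(i) With probability tending to one, $|Se|_r\le C|e|_r$ for all $e\in\mathbb R^n$ and $r=2,4$. Also, $|S\varepsilon|_4=\tilde O_p(\gamma)$.*

*(ii) If $\phi_n$ is nonrandom, $\|\phi_n\|_{4+\eta}\le C$ and $\|\phi_n-\phi\|_2\to0$, then*
$$nT_i(\varepsilon+a_n\phi_n)=B(W_i)+\sqrt N\,[\|\phi\|_2^2+o_p(1)],\qquad i=1,2.$$

**Proposition A.2.** *If $W$ is symmetric and local, and $2N^{-1}\iint W^2(x,y)\nu(x)\nu(y)\,dx\,dy\to V$, then $[B(W)-c(W)]/\sqrt N\xrightarrow{d}\mathcal N(0,V)$.*

**Proof of Theorem 2.** *Step 1: the estimated parameter.* For a vector $\vartheta$, let
$$\phi_{n,\vartheta}=a_n^{-1}[g_0-g(\cdot,\theta_n^*)]-\vartheta'\dot g(\cdot,\theta_n^*).$$
A Taylor expansion about $\theta_n^*$ gives $\hat\varepsilon=\varepsilon+a_n\phi_{n,\hat\vartheta}+R$, where $\hat\vartheta=(\hat\theta-\theta_n^*)/a_n=o_p(1)$ and $|R|_4=O_p(1/n)$. By Proposition A.1(i), dropping $R$ changes $nT_i$ by $O_p(1)$.

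For fixed $\vartheta$, the function $\phi_{n,\vartheta}$ is dominated by $C(1+\sup_{\Theta_0}\|\dot g\|)$ and converges almost everywhere to $\tau\delta_*-\vartheta'\dot g(\cdot,\theta_0)$. Thus Proposition A.1(ii) gives the limit in probability of
$$N^{-1/2}[nT_i(\varepsilon+a_n\phi_{n,\vartheta})-B(W_i)].$$
This is a polynomial of degree at most two in $\vartheta$. Its coefficients are fixed linear combinations of finitely many of its values, so they converge too. We may therefore substitute $\hat\vartheta$, obtaining
$$nT_i(\hat\varepsilon)=B(W_i)+\sqrt N\,[\tau^2\Delta+o_p(1)].\tag{A.2}$$

*Step 2: the variances.* Since $f_h\to f$ in $L^1(dx)$, the uniformly bounded functions $\kappa_h$ and $f\kappa_h^2$ both converge in $L^1(dx)$ to $\kappa=\mathbf 1_{\mathbb G}/f$. Moreover,
$$\begin{aligned}
h^pW_1(x,x+hu)&=\int\mathbf K(z)\mathbf K(z-u)(f\kappa_h^2)(x+hz)\,dz,\\
h^p(W_1+W_2)(x,x+hu)&=\mathbf K(u)[\kappa_h(x)+\kappa_h(x+hu)].
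\end{aligned}\tag{A.3}$$
Translation is continuous in $L^1(dx)$. So, for each $u$, we have $h^pW_i(x,x+hu)\to L_i(u)\kappa(x)$ and $\nu(x+hu)\to\nu(x)$ in $L^1(dx)$. The first function is bounded by $C(\mathbf K+L_1)(u)$, which is square integrable, and the second by $C$. Substituting $y=x+hu$ and using dominated convergence gives
$$2N^{-1}\iint W_i^2(x,y)\nu(x)\nu(y)\,dx\,dy\to V_i.$$
Proposition A.2 and (A.2) now yield
$$[nT_i(\hat\varepsilon)-c_{in}]/\sqrt N\xrightarrow{d}\mathcal N(\tau^2\Delta,V_i).\tag{A.4}$$
Since $c_{in}=O(N)$, this also shows that $T_i(\hat\varepsilon)=O_p(\gamma^2)$.

*Step 3: the test statistics.* Since $|\hat\varepsilon-\varepsilon|_4=O_p(a_n)$, Proposition A.1(i) gives $|S\hat\varepsilon|_4=\tilde O_p(\gamma)$. Hence $\max_t|(S\hat\varepsilon)_t|^4=\tilde O_p(n\gamma^4)=o_p(1)$. With probability tending to one, the expansion $d(z)=Dz^2+O(|z|^3)$ therefore applies to every term of $q_n$.

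By (A.5) below, $|\varepsilon|_2^2=\sigma^2+\tilde O_p(n^{-1/2})$, so the triangle inequality gives $\hat\sigma_n^2=\sigma^2+\tilde O_p(\gamma)$. Consequently,
$$\frac{\sigma^2q_n}{nD}=T_1(\hat\varepsilon)+\tilde O_p(\gamma^3),\qquad
\frac{2\sigma^2\lambda_n}n=\sigma^2\ln\Big[1+\frac{T_2(\hat\varepsilon)}{\hat\sigma_n^2}\Big]=T_2(\hat\varepsilon)+\tilde O_p(\gamma^3).$$
The theorem follows from (A.1) and (A.4). ∎

**Proof of Theorem 1.** The preceding proof with $\tau_n=0$ and $\theta_n^*=\theta_0$ gives (i). Taking $u=0$ in (A.3) gives the expansion in (ii). Under the extra conditions in (ii), $f$ and $\kappa$ have bounded variation, so translation by $hz$ moves them by at most $Ch|z|$ in $L^1(dx)$. Then $\int|f_h-f|=O(h)$, and the $L^1(dx)$ errors in (A.3) at $u=0$ are $O(h)$. ∎

The proofs of the propositions use three preliminaries and three lemmas.

*Decoupling.* Consider $m$ successive groups of observations, separated by gaps of at least $\ell$. By induction from the definition of $\beta$, their joint law is within $m\beta(\ell)$ in total variation of the product of their laws. Splitting into runs shows that two groups at distance at least $\ell$, even if interlaced, are within $2n\beta(\ell)$ of independence.

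Suppose an integrand has a polynomially bounded moment of some fixed order above one, under both laws. By Hölder's inequality, treating the groups as independent then changes its expectation by less than any power of $n$. We call this operation decoupling, and we omit its error. The margin $\eta$ supplies the required moment in each use below; note that $\|\varepsilon_t\|_{8+\eta}\le C$ by Jensen's inequality.

*Sums.* Rosenthal's (1970) inequality states that, for independent centered $\xi_s$ and $r\ge2$,
$$E\Big|\sum_s\xi_s\Big|^r\le C_r\Big[\Big(\sum_sE\xi_s^2\Big)^{r/2}+\sum_sE|\xi_s|^r\Big].$$
Let $\psi(Z_s)$ be centered, with polynomially bounded $L^{r'}$ norm for some $r'>r$. Splitting $I\subset\{1,\dots,n\}$ into residue classes modulo $\ell$ and decoupling each class gives
$$E\Big|\sum_{s\in I}\psi(Z_s)\Big|^r\lesssim[nE\psi^2(Z_1)]^{r/2}+nE|\psi(Z_1)|^r.\tag{A.5}$$

*Stable families.* For a lag $|j|\le\ell$, let $\zeta_t=(Z_t,Z_{t+j})$, and let $\zeta$ have the same law and be independent of the sample. Terms with an index outside $\{1,\dots,n\}$ are omitted from all sums. For each $I\subset\{1,\dots,n\}$, let $F_I(\cdot)$ be a random function determined by $\{Z_s:s\in I\}$. Write $F=F_{\{1,\dots,n\}}$ and $PF_I=E[F_I(\zeta)\mid Z_1,\dots,Z_n]$.

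For $A\ge n^{-C}$, we say that $F\in\mathcal S_r(A)$ if
$$\|F_I(z)\|_r\lesssim A,\qquad \|F_I(z)-F_{I\setminus\{s\}}(z)\|_r\lesssim\gamma A,\tag{A.6}$$
and, when $r<\infty$, $\|F_I(z)\|_{r'}\le n^C$ for some fixed $r'>r$. These bounds must be uniform in $j$, $I$, $s$ and $z\in\{\zeta,\zeta_1,\dots,\zeta_n\}$.

A nonrandom function satisfies the second bound in (A.6) trivially. By Hölder's inequality,
$$F\in\mathcal S_{r_1}(A_1),\ G\in\mathcal S_{r_2}(A_2)\ \Longrightarrow\ FG\in\mathcal S_r(A_1A_2),\qquad \frac1r=\frac1{r_1}+\frac1{r_2}.\tag{A.7}$$

**Lemma A.1 (Kernel averages).** *Let $W$ be local, $r\ge2$ and $\|\psi(Z_1)\|_{r+\eta}\le C$. As a function of either regressor in $\zeta$,*
$$F_I(x)=\frac1n\sum_{s\in I}\big\{W(x,X_s)\psi(Z_s)-E[W(x,X_s)\psi(Z_s)]\big\}$$
*belongs to $\mathcal S_r(\gamma)$.*

**Lemma A.2 (Stability).** *If $F\in\mathcal S_2(A)$, then $n^{-1}\sum_tF(\zeta_t)=PF+\tilde O_2(\gamma A)$.*

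**Lemma A.3 (Quadratic forms).** *If $|M|\le CN$ and $\iint_{\mathbb G^2}|M|\le C$, then $B(M)=c(M)+\tilde O_2(N^{3/4})$.*

**Proof of Lemma A.1.** Observation $s$ contributes at most $C\gamma^2[1+|\psi(Z_s)|]$ in absolute value, whatever $x$ is. This gives every requirement except the first bound in (A.6).

For that bound at $x=X_t$, delete the indices within $\ell$ of $t$, at a cost of $\tilde O_r(\gamma^2)$, and decouple $X_t$. We may thus take $x$ to be drawn from $f$ independently of the sample. For fixed $x$, use (A.5), $|W|\le CN$, and Hölder's inequality with $E|W(x,X_1)|\le C$, to get
$$E|F_I(x)|^r\lesssim(\gamma^r+\gamma^{2r-2})\,E\big[|W(x,X_1)|\,|\psi(Z_1)|^r\big].$$
The last expectation has bounded integral against $f(x)\,dx$. ∎

**Proof of Lemma A.2.** By Jensen's inequality, the family $F_I-PF_I$ is also in $\mathcal S_2(A)$. The sum omits at most $\ell$ terms, so, up to an error $\tilde O_2(A/n)$, we may assume that $PF_I=0$ for every $I$. Define
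$$I_t=\{s:|s-t|>2\ell\},\qquad \Gamma_t=F_{I_t}(\zeta_t),\qquad \Gamma_t^s=F_{I_t\cap I_s}(\zeta_t).$$
Deleting indices one at a time shows that $F(\zeta_t)-\Gamma_t$ and $\Gamma_t-\Gamma_t^s$ are $\tilde O_2(\gamma A)$.

Let $|s-t|>2\ell$. In the products $\Gamma_t\Gamma_s^t$ and $\Gamma_t^s\Gamma_s^t$, the pair $\zeta_t$ is more than $\ell$ away from every other observation involved, and it enters only as the argument of the first factor. After decoupling $\zeta_t$, both products have mean zero. By symmetry, so does $\Gamma_t^s\Gamma_s$. Hence
$$|E\Gamma_t\Gamma_s|=|E(\Gamma_t-\Gamma_t^s)(\Gamma_s-\Gamma_s^t)|\lesssim\gamma^2A^2.$$
Each of the other $O(n\ell)$ pairs has $|E\Gamma_t\Gamma_s|\lesssim A^2$. Thus $\|n^{-1}\sum_t\Gamma_t\|_2^2\lesssim(\gamma^2+n^{-1})A^2\le2\gamma^2A^2$. ∎

**Proof of Lemma A.3.** By (A.5), the diagonal of $B(M)$ equals $c(M)+\tilde O_2(N/\sqrt n)$. For $s\ne t$ and $r\ge1$, the bound on the joint density gives
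$$\|M(X_s,X_t)\|_r\le CN^{1-1/r}.\tag{A.8}$$
Hence $\|\varepsilon_s\varepsilon_tM(X_s,X_t)\|_2\le\|\varepsilon_1\|_8^2\|M(X_s,X_t)\|_4\le CN^{3/4}$.

Now expand the square of the off-diagonal sum and count as in Yoshihara (1976). If one of the four indices of a term is more than $\ell$ away from the other three, the term has mean zero after decoupling, since $E(\varepsilon_t\mid X_t)=0$. There are $O(n^2\ell^2)$ other terms, and each contributes at most $Cn^{-2}N^{3/2}$. ∎

**Proof of Proposition A.1.** Take $j=0$, so that $P$ integrates a function of $x$ against $f$. Let $\hat u,\hat v,\hat w$ be the families of Lemma A.1 with $W=k$ and $\psi(Z_s)=\varepsilon_s$, $1$, $\phi_n(X_s)$, respectively. Then $\hat u,\hat v\in\mathcal S_8(\gamma)$ and $\hat w\in\mathcal S_4(\gamma)$. On $\mathbb G$, we have $\hat f=f_h(1+\hat v)$.

(i) Since $\sum_tE\hat v^4(X_t)\lesssim n\gamma^4$, the event $\max_t|\hat v(X_t)|\le1/2$ has probability tending to one. On this event, $C^{-1}\le\hat f(X_t)\le C$ for all $t$. The nonnegative matrix $S$ then has row sums one and column sums at most $\max_t\hat f(X_t)/\min_t\hat f(X_t)\le C$. Jensen's inequality gives $|Se|_r\le C|e|_r$. Also, $|S\varepsilon|_4\le2|\hat u|_4=\tilde O_p(\gamma)$.

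(ii) Put $e=\varepsilon+a_n\phi_n$ and $\mu=a_n\mathcal K\phi_n$, where $\mathcal K\phi(x)=\int k(x,y)\phi(y)f(y)\,dy$. On the event in (i),
$$Se=\frac{\hat u+\mu+a_n\hat w}{1+\hat v}=\hat u+\mu+\hat r,\qquad\text{where}\quad \hat r=\frac{a_n\hat w-(\hat u+\mu)\hat v}{\max(1+\hat v,1/2)}.$$
The last formula defines $\hat r_I$ for every $I$, on the whole probability space. One deletion changes $\hat v_I$ by at most $C\gamma^2$, so $1/\max(1+\hat v,1/2)\in\mathcal S_\infty(1)$. Since $\hat u+\mu$ and $a_n\phi_n$ belong to $\mathcal S_4(\gamma)$, (A.7) gives $\hat r\in\mathcal S_{8/3}(\gamma^2)$ and
$$(\hat u+\mu)^2,\quad a_n\phi_n(\hat u+\mu),\quad \varepsilon\hat r\ \in\ \mathcal S_2(\gamma^2).$$

Apply Lemma A.2 to these three families, noting that $P(\varepsilon\hat r)=0$. All other terms containing $\hat r$ are $\tilde O_p(\gamma^3)$ by the Cauchy–Schwarz inequality. Thus
$$\begin{aligned}
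|Se|_2^2&=P(\hat u+\mu)^2+\tilde O_p(\gamma^3),\\
\langle e,Se\rangle&=\langle\varepsilon,\hat u+\mu\rangle+a_nP[\phi_n(\hat u+\mu)]+\tilde O_p(\gamma^3).
\end{aligned}$$

The terms quadratic in the errors are $P\hat u^2=B(W_1)/n$ and $\langle\varepsilon,\hat u\rangle=B(k)/n$.

The linear terms are $P(\hat u\mu)$, $\langle\varepsilon,\mu\rangle$ and $a_nP(\phi_n\hat u)$. Since $k$ is local, each has the form $a_n\langle\varepsilon,\psi_n\rangle$ with $\psi_n$ nonrandom and $\|\psi_n\|_4\le C$. By (A.5), they are $\tilde O_p(a_nn^{-1/2})$.

For the nonrandom terms, note that $k(x,\cdot)f$ is a probability density bounded by $C\mathbf K_h(x-\cdot)$, for each $x\in\mathbb G$. So $\mathcal K\psi\to\psi$ uniformly on $\mathbb G$ for continuous $\psi$. Such functions are dense in $L^2$ and the operators $\mathcal K$ are uniformly bounded, whence $\|\mathcal K\phi_n-\phi\|_2\to0$. Therefore $P\mu^2$ and $a_nP(\phi_n\mu)$ both equal $a_n^2[\|\phi\|_2^2+o(1)]$.

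Substitute these into (3.1), and use (A.1) and $B(W_2)=2B(k)-B(W_1)$. ∎

**Proof of Proposition A.2.** Let $H_{st}=\varepsilon_s\varepsilon_tW(X_s,X_t)/(n\sqrt N)$. By (A.5), $\sum_tH_{tt}=c(W)/\sqrt N+\tilde O_2(\gamma)$. By Hölder's inequality and (A.8) with $r=4/3$, the terms with $0<|s-t|\le\ell$ sum to $\tilde O_1(N^{-1/4})$. It remains to treat
$$U=\sum_t\xi_t,\qquad \xi_t=\sum_{s:|s-t|>\ell}H_{st}.$$
Let $U_t$ be the sum of those terms $H_{ss'}$ of $U$ that have at least one index within $\ell$ of $t$. We claim that
$$\sum_t\xi_tU_t\to V\quad\text{in }L^2.\tag{A.9}$$

By Lemma A.1, $G_I(x)=(nN)^{-1/2}\sum_{s\in I}W(x,X_s)\varepsilon_s$ belongs to $\mathcal S_8(1)$. The variable $U_t$ differs from $2\sum_{|j|\le\ell}\xi_{t+j}$ by $O(\ell^2)$ terms $H_{ss'}$, and $\|H_{ss'}\|_4\le C\gamma/\sqrt n$ for all $s,s'$. Hence
$$\sqrt n\,\xi_t=\varepsilon_tG(X_t)+\tilde O_4(\gamma),\qquad \sqrt n\,U_t=2\sum_{|j|\le\ell}\varepsilon_{t+j}G(X_{t+j})+\tilde O_4(\gamma).\tag{A.10}$$
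By (A.7), the product $\varepsilon_t\varepsilon_{t+j}G(X_t)G(X_{t+j})$ is the value at $\zeta_t$ of a family in $\mathcal S_2(1)$. Lemma A.2 therefore gives
$$\sum_t\xi_tU_t=\frac2N\sum_{|j|\le\ell}B(M_j)+\tilde O_2(\gamma),\qquad M_j(x,y)=E[\varepsilon_t\varepsilon_{t+j}W(X_t,x)W(X_{t+j},y)].$$

Since $W$ is local, $\iint_{\mathbb G^2}|M_j|\le C$. Since $\sigma^2(\cdot)$ is bounded, $|M_0|\le CN$. For $j\ne0$, the bound on the joint density gives
$$|M_j(x,y)|\le\|\varepsilon_1\|_8^2\,\|W(X_t,x)W(X_{t+j},y)\|_{4/3}\le C\sqrt N,$$
so $|c(M_j)|\le C\sqrt N$. By Lemma A.3,
$$\sum_t\xi_tU_t=2c(M_0)/N+\tilde O_2(\gamma+N^{-1/4}).$$
Because $c(M_0)=\iint W^2(x,y)\nu(x)\nu(y)\,dx\,dy$, this proves (A.9).

Now let $\varphi_n(z)=Ee^{\mathrm izU}$. The difference $U-U_t$ involves only observations more than $\ell$ away from $t$. Apart from $Z_t$, so does $\xi_t$. After decoupling $Z_t$, we therefore have $E[\xi_te^{\mathrm iz(U-U_t)}]=0$. Moreover, $\sum_tE|\xi_t|U_t^2\lesssim n^{-1/2}$ by (A.10). Uniformly for bounded $z$, Taylor's formula and (A.9) then give
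$$\begin{aligned}
\varphi_n'(z)&=\mathrm i\sum_tE\big[\xi_te^{\mathrm izU}(1-e^{-\mathrm izU_t})\big]+o(1)\\
&=-zE\Big[e^{\mathrm izU}\sum_t\xi_tU_t\Big]+o(1)=-Vz\varphi_n(z)+o(1).
\end{aligned}$$
Integrating the derivative of $e^{Vz^2/2}\varphi_n(z)$ from zero shows that $\varphi_n(z)\to e^{-Vz^2/2}$. ∎

**Proof of Theorem 3.** By Theorem 1, at asymptotic level $\alpha\in(0,1)$ the standardized critical values of both tests converge to $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. By Theorem 2, the limiting powers are $\Phi(\tau_i^2\Delta/\sqrt{V_i}-z_\alpha)$, $i=1,2$. These agree exactly when $(\tau_2/\tau_1)^4=V_2/V_1$. Since $a_n^4\propto n^{-(2-p\omega)}$, the relation $\tau_1a_{n_1}\sim\tau_2a_{n_2}$ then becomes
$$\Big(\frac{n_2}{n_1}\Big)^{2-p\omega}\to\frac{V_2}{V_1}=\frac{\int L_2^2}{\int L_1^2},$$
which is the stated formula. Finally,
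$$\int L_2^2-\int L_1^2=4\int\mathbf K^2-4\int\mathbf K\,(\mathbf K*\mathbf K)=2\int\mathbf K(v)\int[\mathbf K(u)-\mathbf K(u-v)]^2\,du\,dv.$$
The inner integral is positive for every $v\ne0$, because a probability density cannot be periodic. The efficiency is therefore strictly greater than one. ∎
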